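# The Limits of Running Averages for Online Regression and Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online methods based on running averages reproduce their offline counterparts, but they store about $p^2$ numbers for $p$ predictors. This paper determines how much can be saved by averaging other functions of the data. The predictors are Gaussian with an unknown, well-conditioned covariance matrix, and the estimator must tolerate the sampling and rounding errors of the averages. Recovering a support of size $k$ is shown to require $kp^{1-o(1)}$ averages, however long the stream, and this order is sharp. For estimation from a nearly linear number of averages, the limiting minimax risk is found exactly. With $p^a$ observations and $a>1$ not an integer, it is the worst-case error of $\lfloor a\rfloor$ conjugate gradient steps, and a new estimator with $O(p)$ averages attains it. A similar formula holds for one-shot averaging of arbitrary batch statistics. With $p^{2-\delta}$ averages, no polynomial sample size gives consistency.

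## 1 Introduction

A simple way to learn from a stream too large to store is to keep averages of fixed functions of the observations. Averages do not depend on the order of the data, can be merged across machines, and leave the choice of a model until later. Sun, Wang, Zhu and Barbu (2018) built a framework for online feature selection on the running averages (RAVEs)
$$S_{xx}=\frac1n\sum_{i=1}^n x_ix_i^T,\qquad S_{xy}=\frac1n\sum_{i=1}^n y_ix_i .$$
These determine the offline least squares, Lasso and MCP estimators. The weakness that those authors identify is the $O(p^2)$ memory. Stochastic gradient methods need only $O(p)$ memory (Bach and Moulines, 2013; Steinhardt et al., 2014), but what they compute from an observation depends on the earlier observations. It is natural to ask whether better averages could have both advantages.

Two lines of research give lower bounds on memory. The first proves quadratic bounds for worst-case data (Clarkson and Woodruff, 2009; Dagan et al., 2019), with an analogue for one round of communication (Arjevani and Shamir, 2015). The second treats independent Gaussian observations (Sharan et al., 2019). There, subquadratic memory forces $\Omega(p\log(1/\varepsilon))$ noiseless observations for accuracy $\varepsilon$ (OpenAI, 2026). Neither line can answer the present question, because stochastic gradient descent succeeds on well-conditioned Gaussian data.

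Averages have also been studied directly. Compressive learning seeks a number of averages comparable to the number of parameters, mainly for unsupervised tasks (Gribonval et al., 2021). One-shot distributed estimation has been analyzed for particular local estimators (Zhang et al., 2013; Dobriban and Sheng, 2020). In the statistical query model (Kearns, 1998), some classification problems need superpolynomially many non-adaptive queries (Daniely and Feldman, 2019; Dagan and Feldman, 2020). Least squares is not among them, since $O(p^2)$ queries solve it.

This article shows that the cost of the RAVEs is essentially unavoidable, and describes what fewer averages can do. Table 1 summarizes the results. In it, $\varepsilon_\ell$ is the worst-case error of $\ell$ conjugate gradient steps, defined in (4).

*Table 1: Methods and limits at a fixed condition number.*

| Method | Numbers stored | Observations | Outcome as $p\to\infty$ |
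|---|---|---|---|
| Stochastic gradient (adaptive) | $O(p)$ | $n\gg p$ | risk $\to0$ |
| Least squares from RAVEs | $O(p^2)$ | $n\gg p$ | risk $\to0$ |
| Algorithm 1 | $O(p)$ | $p^a$ | risk $\to\varepsilon_{\lfloor a\rfloor}$, optimal |
| Algorithm 2 | $p$ | $p^a$ batches of size $p^b$ | risk $\to\varepsilon_{\lfloor a/(1-b)\rfloor}$, optimal |
| Any averages | $p^{2-\delta}$ | any polynomial | inconsistent |
| Any averages of single observations | $kp^{1-\delta}$ | unlimited | support not recovered |

Several ingredients come from earlier work. Tridiagonal hard instances are classical for gradient methods (Nemirovski and Yudin, 1983), and the extremal spectrum used here is that of Greenbaum (1979). Kong and Valiant (2018) combined polynomial approximation of an inverse covariance with unbiased estimates of its powers. Lemma S4 adapts the counting argument for simultaneous messages of Babai et al. (2003) and Pudlák et al. (1997). The main new step is to show that an arbitrary average of Gaussian data behaves like a small collection of such messages.

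Section 2 defines the class of methods, and Section 3 presents the estimators. Section 4 states the results, and Section 5 discusses their scope. The remaining proofs are in the supplementary material that follows.

## 2 Setup and Notation

The observations are independent copies of
$$x\sim N(0,\Sigma),\qquad y=x^T\beta+\epsilon,\tag{1}$$
where $x\in\mathbb R^p$ and $\epsilon\sim N(0,1)$ is independent of $x$. Write $\|v\|_\Sigma^2=v^T\Sigma v$, so that $\|\hat\beta-\beta\|_\Sigma^2$ is the excess prediction error. Fix $\kappa>1$ and let
$$\Theta=\{(\Sigma,\beta):\ I\preceq\Sigma\preceq\kappa I,\ \|\beta\|_\Sigma\le1\}.$$
The subset $\Theta_k$ consists of the models whose support $S=\{j:\beta_j\ne0\}$ has at most $k$ elements and satisfies $\min_{j\in S}|\beta_j|\ge(\kappa k)^{-1/2}$.

Limits are taken as $p\to\infty$. Constants $c,C>0$ may depend on fixed parameters, but not on $p$, $k$ or the method.

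### 2.1 Running Averages

The stream is cut into batches $\mathcal B_1,\dots,\mathcal B_N$ of $B$ observations each, so $n=NB$. A *method with $m$ averages* consists of a measurable map $\phi$ from batches to $[-1,1]^m$ and a decoder $D$ defined on $\mathbb R^m$. It stores only
$$\bar\phi=\frac1N\sum_{i=1}^N\phi(\mathcal B_i).$$
Both maps may depend on the known parameters and on shared randomness. Their computational cost is unrestricted. The case $B=1$ gives running averages in the usual sense. Larger $B$ covers schemes in which machines compute any local statistic and the results are averaged once.

### 2.2 Accuracy of the Averages

Some limit on accuracy is necessary, since the digits of one real average can encode all of $S_{xx}$. The variance-sensitive form of the statistical query model is used here (Kearns, 1998; Feldman, 2017).

**Definition 2.1 (Reading).** Fix $w>0$. A vector $u\in\mathbb R^m$ is a *reading* of the averages if
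$$|u_j-\mathbb E\phi_j|\le\frac{\operatorname{sd}(\phi_j)}{\sqrt N}+p^{-w},\qquad j=1,\dots,m,\tag{2}$$
where the mean and standard deviation are those of the true model.

The first term is one standard error. The second is the error of rounding to about $w\log_2p$ bits. A decoder must work for every reading, so the minimax risk is
$$\mathcal R(m,N,B)=\inf_{\phi,D}\ \sup_{\Theta}\ \mathbb E\sup_u\|D(u)-\beta\|_\Sigma^2 ,$$
with the expectation over the shared randomness. The lower bounds below hold for every fixed $w$. The upper bounds hold for all sufficiently large fixed $w$, and also hold in probability for $u=\bar\phi$.

## 3 Methods

### 3.1 Preliminaries

An unbounded function can be used by clipping its coordinates at $\pm p^{w/2}$ and rescaling. Clipping does not increase a variance, and it moves a mean by at most $p^{-w/2}\mathbb E\phi_j^2$. In the original units, every reading therefore satisfies
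$$\|u-\mathbb E\phi\|\le\big(\mathbb E\|\phi\|^2/N\big)^{1/2}+\big(\mathbb E\|\phi\|^2+\sqrt m\big)p^{-w/2}.\tag{3}$$
For the methods below, the last term is negligible when $w$ is large.

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. Define
$$\varepsilon_\ell=T_\ell\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2},\qquad P_\ell(\lambda)=\sqrt{\varepsilon_\ell}\;T_\ell\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)=\prod_{j=1}^\ell(1-\eta_j\lambda).\tag{4}$$
Since $P_\ell^2\le\varepsilon_\ell$ on $[1,\kappa]$, the vector $\beta^{(\ell)}=(I-P_\ell(\Sigma))\beta$ has loss at most $\varepsilon_\ell$. Computing it normally takes $\ell$ successive gradient steps. The next identity makes it accessible from fixed averages.

**Proposition 3.1.** *For real $\omega$, let $d(\omega)=\mathbb E\,e^{\mathrm i\omega\|x\|^2/2}$. Then $|d(\omega)|\ge e^{-\omega^2\kappa^2p/4}$ and*
$$\mathbb E\big[e^{\mathrm i\omega\|x\|^2/2}\,yx\big]=d(\omega)\,(I-\mathrm i\omega\Sigma)^{-1}\Sigma\beta .$$

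*Proof.* For a scalar $X\sim N(0,\lambda)$,
$$\mathbb Ee^{\mathrm i\omega X^2/2}=(1-\mathrm i\omega\lambda)^{-1/2},\qquad \mathbb EX^2e^{\mathrm i\omega X^2/2}=\lambda(1-\mathrm i\omega\lambda)^{-3/2}.$$
Apply these formulas in an eigenbasis of $\Sigma$, where the mixed terms vanish by symmetry. The bound follows from $|d(\omega)|=\prod_i(1+\omega^2\lambda_i^2)^{-1/4}$. ∎

Up to scale, the ratio of these two means is thus a ridge regression with an imaginary penalty.

### 3.2 Averages of Single Observations

Put $\omega_j=j/\sqrt p$ for $0\le j<\ell$, and $Q(\lambda)=(1-P_\ell(\lambda))/\lambda$. Define coefficients $c_j$ by the partial fraction expansion
$$\frac{Q(\lambda)}{\prod_{j<\ell}(1-\mathrm i\omega_j\lambda)}=\sum_{j<\ell}\frac{c_j}{1-\mathrm i\omega_j\lambda}.\tag{5}$$

> **Algorithm 1 (Resolvent Averages)**
>
> 1. For each $j<\ell$, maintain the average $d_j$ of $e^{\mathrm i\omega_j\|x\|^2/2}$ and the average $s_j$ of $e^{\mathrm i\omega_j\|x\|^2/2}yx$.
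> 2. Return $\hat\beta=\operatorname{Re}\sum_{j<\ell}c_js_j/d_j$.

This uses at most $2\ell(p+1)$ real averages and $O(\ell p)$ operations per observation.

### 3.3 Averages of Batches

When $B\ge\ell$, parallel stochastic gradient descent (Zinkevich et al., 2010) can be run with the Chebyshev step sizes in (4).

> **Algorithm 2 (Averaged Chebyshev Steps)**
>
> 1. Take $\ell$ disjoint groups of $\lfloor B/\ell\rfloor$ observations from each batch. Let $S_{xx}^j,S_{xy}^j$ be the RAVEs of group $j$.
> 2. From $\beta_0=0$, compute $\beta_j=\beta_{j-1}+\eta_j(S_{xy}^j-S_{xx}^j\beta_{j-1})$ for $j=1,\dots,\ell$.
> 3. Return the average of $\beta_\ell$ over all batches.

This uses $p$ averages, and the matrices $S^j_{xx}$ need not be formed. Each local run is unstable when $B\ll p$, but it is unbiased for $\beta^{(\ell)}$.

### 3.4 Averages for Feature Selection

For sparse models, a routine use of compressed sensing gives a benchmark. Let $R$ be a random sign matrix with $\lceil Ck\log p\rceil$ rows and $p$ columns, scaled to have unit columns. Maintain $RS_{xx}$ and $RS_{xy}$. Minimize $\|RS_{xx}v-RS_{xy}\|$ over $k$-sparse $v$ with $\|v\|\le1$, and select the coordinates of magnitude above $(\kappa k)^{-1/2}/2$.

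## 4 Theoretical Analysis

Support recovery is considered first, and then the estimation risk.

**Theorem 4.1 (Number of Averages for True Support Recovery).** *Fix $\kappa>1$. Let $B=1$, and let $k\le p$ with $k\to\infty$.*

*a) Fix $\delta,w>0$ and let $N$ be arbitrary. There is a prior on $\Theta_k$ such that every method with $m\le kp^{1-\delta}$ averages has readings on which its selected set $\hat S$ satisfies*
$$\mathbb P(\hat S=S)\to0,\qquad \mathbb E|\hat S\,\triangle\,S|\ge ck\quad\text{for large }p.$$

*b) The method of Section 3.4 uses $O(kp\log p)$ averages. If $N\ge p^4$ and $w$ is large, it recovers $S$ from every reading with probability $1-o(1)$, uniformly over $\Theta_k$.*

Part a) holds even for $\kappa=1.01$. In contrast, when $\Sigma=I$ is known, the $O(k\log p)$ averages $RS_{xy}$ suffice. A small amount of unknown correlation therefore costs a factor of almost $p$. When $k$ is proportional to $p$, the size of the RAVEs is optimal up to $p^{o(1)}$.

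**Remark 4.1.** Part a) also covers classification with labels $\operatorname{sign}(x^T\beta+\epsilon)$, because every function of $(x,\operatorname{sign}y)$ is a function of $(x,y)$.

**Remark 4.2.** For long streams, part a) does not need worst-case readings. It also holds if $N\ge p^{2w+3}$ and the decoder receives the actual averages plus independent $N(0,p^{-2w})$ errors.

For the remaining results, fix $0\le b<1$ and $a\ge1-b$, and put
$$B=\lfloor p^b\rfloor,\qquad N=\lceil p^a\rceil,\qquad \ell=\Big\lfloor\frac a{1-b}\Big\rfloor .\tag{6}$$

**Proposition 4.1 (Risk of the Proposed Methods).** *Suppose that $a/(1-b)$ is not an integer and $w$ is large. Then Algorithm 1 for $b=0$, and Algorithm 2 for $b>0$, have loss at most $\varepsilon_\ell+o(1)$, uniformly over $\Theta$ and over readings.*

**Theorem 4.2 (Lower Bound for Subquadratically Many Averages).** *Fix $0<\delta<1$ and $w>0$, and let $h=\lfloor(\ell-1)/\delta\rfloor+1$. If $m\le p^{2-\delta}$, then*
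$$\liminf_{p\to\infty}\mathcal R(m,N,B)\ge\varepsilon_h>0 .$$

When $\delta>1-1/\ell$, one has $h=\ell$, and the two bounds meet.

**Corollary 4.1 (Exact Minimax Risk).** *Suppose that $a/(1-b)$ is not an integer and $w$ is large. If $2\ell(p+1)\le m\le p^\mu$ for a fixed $\mu<1+1/\ell$, then*
$$\lim_{p\to\infty}\mathcal R(m,N,B)=T_\ell\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}.$$

The risk is therefore a staircase. Each factor $p/B$ in the amount of data buys exactly one conjugate gradient step.

For example, let $B=1$ and $\kappa=100$, so that $\varepsilon_{15}<0.01<\varepsilon_{14}$. With a nearly linear number of averages, risk $0.01$ takes $p^{15+o(1)}$ observations. Least squares and stochastic gradient descent take $O(p)$.

More generally, let $\ell^*$ be the first index with $\varepsilon_{\ell^*}<\varepsilon$, which is about $\frac14\sqrt\kappa\log(4/\varepsilon)$ for large $\kappa$ and small $\varepsilon$. With $p^{2-\delta}$ averages, the sample size needed for a limiting risk below $\varepsilon$ lies between $p^{\delta\ell^*-o(1)}$ and $p^{\ell^*+o(1)}$.

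Both lower bounds use one construction. The predictors form a chain of groups, and neighboring groups are correlated through random orthogonal matrices, called links. The last group of coefficients depends on the product of all the links. However, the part of an average that depends jointly on many links is smaller than the tolerance (2). The remaining parts do not know which direction of the last link matters, so they would have to describe it in many directions at once.

## 5 Discussion

The memory cost of the RAVEs comes from fixing the averaged functions before seeing the data. Nonlinear averages can carry out a bounded number of gradient steps implicitly, but each step multiplies the sample size by $p$.

The results have limitations. They are asymptotic, and they concern decoders that tolerate the errors in (2). Decoders that exploit the arithmetic of exact integer sums are not covered. For $\ell\ge2$ and $m$ between $p^{1+1/\ell}$ and $p^{2-\delta}$, the exponent of the sample size is determined only up to a factor $1/\delta$. The exact risk in that range remains open, as does the risk with several adaptive rounds of averaging.

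## Supplementary Material

### S.1 Proofs of the Upper Bounds

*Proof of Proposition 4.1.* It suffices to show that $\|\hat\beta-\beta^{(\ell)}\|\to0$ uniformly.

For Algorithm 1, $\mathbb E\|\phi\|^2\le Cp$ and $|d(\omega_j)|\ge c$. By (3) and Proposition 3.1,
$$\|s_j/d_j-(I-\mathrm i\omega_j\Sigma)^{-1}\Sigma\beta\|\le C\sqrt{p/N}.$$
The polynomials $\prod_{j'\ne j}(1-\mathrm ij't)$, with $0\le j,j'<\ell$, form a basis of the polynomials in $t$ of degree less than $\ell$. This basis does not depend on $p$, and the $c_j$ are the coordinates of $Q(\sqrt p\,t)$ in it. Hence $|c_j|\le Cp^{(\ell-1)/2}$.

The left side of (5) is $Q(\lambda)+O(p^{-1/2})$ on $[1,\kappa]$, and $Q(\Sigma)\Sigma\beta=\beta^{(\ell)}$. Therefore
$$\|\hat\beta-\beta^{(\ell)}\|\le C\big(p^{-1/2}+\sqrt{p^\ell/N}\big)\to0 .$$

For Algorithm 2, independence of the groups gives $\mathbb E\beta_\ell=\beta^{(\ell)}$. For fixed $v$, Gaussian moments give $\mathbb E\|x(y-x^Tv)\|^2\le Cp(1+\|v\|^2)$. It follows that
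$$\mathbb E\|\beta_j\|^2\le C(p/B)\big(1+\mathbb E\|\beta_{j-1}\|^2\big).$$
Thus $\mathbb E\|\beta_\ell\|^2\le C(p/B)^\ell=o(N)$, and (3) applies. ∎

*Proof of Theorem 4.1 b).* With probability $1-o(1)$, $\|R\Sigma v\|\ge\|\Sigma v\|/2$ for all $2k$-sparse $v$. This is the subspace bound of Baraniuk et al. (2008, Lemma 5.1), with a union bound over at most $p^{2k}$ subspaces.

Here $\mathbb E\|\phi\|^2\le Cp^2$, so (3) bounds the Euclidean error of a reading by $C/p$. The true $\beta$ is feasible and has residual at most $C/p$. The minimizer $\hat v$ therefore satisfies $\|R\Sigma(\hat v-\beta)\|\le C/p$. Hence $\|\hat v-\beta\|=o(k^{-1/2})$, and thresholding returns $S$. ∎

### S.2 Gaussian Chains

Let $J$ be a positive definite tridiagonal $d\times d$ matrix, let $\tau>0$, and put $\theta=\tau J^{-1}e_1$. Extend $J$ to a symmetric tridiagonal matrix $\tilde J$ indexed by $0,\dots,d$, with $\tilde J_{00}=1+\theta^TJ\theta$ and $\tilde J_{01}=\tau$. The Schur complement of $J$ is $1$, so $\tilde J$ is positive definite.

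For $0\le\sigma^2<\lambda_{\min}(\tilde J)$, write $\tilde J-\sigma^2I=LL^T$ with $L$ lower bidiagonal. Given orthogonal $q\times q$ links $O=(O_1,\dots,O_d)$, define
$$z_i=L_{ii}g_i+L_{i,i-1}O_ig_{i-1}+\sigma\xi_i,\qquad i=0,\dots,d.\tag{7}$$
Here the $g_i$ and $\xi_i$ are independent $N(0,I_q)$ vectors, and the middle term is absent for $i=0$. Put $y=e_1^Tz_0$ and $v_i=O_i\cdots O_1e_1$.

Multiplying each $z_i$ by $(O_i\cdots O_1)^T$ turns the joint covariance into $\tilde J\otimes I_q$. Consequently, the covariance of $(z_1,\dots,z_d)$ has the same eigenvalues as $J$, and
$$y=\sum_{i=1}^d\theta_iv_i^Tz_i+\epsilon,\tag{8}$$
with $\epsilon\sim N(0,1)$ independent of $z_1,\dots,z_d$.

Throughout, $d$ is fixed and $cp\le q\le p$. The links are independent and uniform on a group $\Gamma$, which is either $SO(q)$ or the group of permutation matrices. They are drawn once and shared by all observations.

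### S.3 An Average Depends on Few Links at a Time

By the Peter–Weyl theorem, a function $F\in L^2(\Gamma^d)$ is an orthogonal sum of components $F_\pi$, indexed by the irreducible representations $\pi=\pi_1\otimes\dots\otimes\pi_d$. For $W\subseteq\{1,\dots,d\}$, let $F_W$ collect the components whose nontrivial factors are exactly those in $W$. If $\mathbb E_i$ averages over $O_i$, then
$$F_W=\prod_{i\in W}(1-\mathbb E_i)\prod_{i\notin W}\mathbb E_i\,F .$$
This is the usual ANOVA decomposition. In particular, $F_W$ depends only on the links in $W$, and $|F_W|\le2^d\|F\|_\infty$.

**Lemma S1.** *Let a compact group $G$ act transitively on $\Omega$, and let $g$ be uniform on $\Omega$. Define $\mathcal K:L^2(\Omega\times\Omega)\to L^2(G)$ by $\mathcal K\Psi(O)=\mathbb E_g\Psi(g,Og)$. For an irreducible representation $\pi$, put*
$$\alpha_\pi=\frac{\dim\{\text{vectors of }\pi\text{ fixed by the stabilizer of a point}\}}{\dim\pi}.$$
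*Then $\mathcal K\mathcal K^*$ multiplies the matrix coefficients of $\pi$ by $\alpha_\pi$. Hence, for any set $\mathcal A$ of irreducible representations,*
$$\Big\|\sum_{\pi\in\mathcal A}(\mathcal K\Psi)_\pi\Big\|_2^2\le\sup_{\pi\in\mathcal A}\alpha_\pi\;\|\Psi\|_2^2 .\tag{9}$$

*Proof.* For uniform $O$, the points $g$ and $Og$ are independent and uniform. Thus $\mathcal K^*f(g,g')=\mathbb E[f(O)\mid Og=g']$. It follows that $\mathcal K\mathcal K^*f(O)=\mathbb Ef(OH)$, where $H$ is uniform on the stabilizer of a uniform point.

The law of $H$ is invariant under conjugation, so $\mathbb E\pi(H)$ is scalar by Schur's lemma. Averaging $\pi$ over a stabilizer gives the projection onto its fixed vectors. Taking traces shows that the scalar is $\alpha_\pi$. ∎

The lemma is applied as follows. Let $f$ be a function of a batch generated by (7), so that each $g_i$ is now a $q\times B$ matrix, and let $F(O)=\mathbb E[f\mid O]$. Condition on the $\Gamma$-orbits of $g_0,\dots,g_{d-1}$. These matrices are then independent and uniform on their orbits, and the links enter only through $O_ig_{i-1}$.

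Thus $F$ is a mixture of functions $\mathcal K\Psi$ for $G=\Gamma^d$, where each $\Psi$ is a conditional expectation of $f$. By Jensen's inequality, norm bounds for $\mathcal K$ that hold on all orbits also hold for the map $f\mapsto F$. Norms of $f$ are taken over both the links and the data. For the product group, $\alpha_\pi=\prod_i\alpha_{\pi_i}$.

**Lemma S2.** *a) Let $SO(q)$ act on the orbit of a $q\times B$ matrix of rank $B$, with $q\ge6B$. If $\alpha_\pi>0$, then the highest weight of $\pi$ is a Young diagram $\nu$ with at most $B$ rows, and*
$$\alpha_\pi\le\big(3(B+s)/q\big)^s\qquad\text{for }1\le s\le|\nu|.$$

*b) Let the permutations act on the orbit of a vector in $\mathbb R^q$ with at most $K=\lfloor3\log^2p\rfloor$ distinct entries. For large $p$, every nontrivial $\pi$ has $\alpha_\pi\le q^{-1/2}$.*

*Proof.* a) The stabilizer is $SO(q-B)$. By the interlacing branching rule (Goodman and Wallach, 2009, Chapter 8), the fixed vectors are counted by interlacing chains of length $B$ from the empty diagram to $\nu$. Their number is the dimension of the $U(B)$ representation with highest weight $\nu$.

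Put $q'=\lfloor q/2\rfloor$. Under $U(q')\subset SO(q)$, a highest weight vector of $\pi$ generates the $U(q')$ representation with highest weight $\nu$. The hook-content formula therefore gives
$$\alpha_\pi\le\prod_{(i,j)\in\nu}\frac{B+j-i}{q'+j-i}.$$
All factors lie in $(0,1)$. Those belonging to a subdiagram with $s$ boxes are at most $(B+s)/q'$.

b) Let $\nu$ be the diagram of $\pi$, with $t=q-\nu_1\ge1$ boxes below the first row. By Young's rule (Sagan, 2001), the fixed vectors are counted by the semistandard tableaux of shape $\nu$ with a prescribed content in $K$ symbols. If any exist, then $\nu$ has at most $K$ rows, so $\nu_1\ge q/K$. Such a tableau is determined by its entries below the first row, and also by the count of each symbol in each row. Their number is thus at most $\min\{K^t,(q+1)^{K^2}\}$.

The dimension of $\pi$ is the number of standard tableaux. Let $t'=\min\{t,\lfloor q^{1/4}\rfloor\}$, and take a subdiagram consisting of the first row and $t'$ further boxes. Begin the first row with $1,\dots,t'$. Any $t'$ of the next $\nu_1$ integers can then fill the lower boxes, and each such tableau extends to $\nu$. Hence
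$$\dim\pi\ge\binom{\nu_1}{t'}\ge(q^{3/4}/K)^{t'} .$$
Use the bound $K^t$ when $t'=t$, and the bound $(q+1)^{K^2}$ otherwise. ∎

Two standard facts about rotations are also needed. Haar measure on a product of copies of $SO(q)$, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $O(1/q)$ (Meckes, 2019, Theorem 5.16). Herbst's argument then gives, for uniform $A\in SO(q)$ and any matrix $Y$,
$$\mathbb Ee^{\langle Y,A\rangle}\le e^{C\|Y\|_F^2/q}.\tag{10}$$
By hypercontractivity (Gross, 1975), a Laplace eigenfunction $f$ with eigenvalue $O(q)$ satisfies
$$\|f\|_r\le C_r\|f\|_2\qquad\text{for each fixed }r\ge2.\tag{11}$$
Matrix coefficients with diagram $\nu$ have eigenvalue $\frac12\sum_i\nu_i(\nu_i+q-2i)$. So (11) applies whenever the total number of boxes is bounded.

**Lemma S3.** *Let $\Gamma=SO(q)$ and $B=\lfloor p^b\rfloor$ with $b<1$. Fix an integer $j\ge0$ and constants $\gamma,C_1>0$. Suppose that $\|f\|_1\le1$ and $\|f\|_\infty\le p^{C_1}$. For large $p$, with probability at least $1-p^{-3}$ over the links,*
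$$\Big|F-\sum_{|W|\le j}F_W\Big|\le p^\gamma(B/p)^{(j+1)/2}.$$

*Proof.* The difference is the sum of the $F_\pi$ with more than $j$ nontrivial factors. By (9) and Lemma S2, the terms having a factor with more than $s$ boxes have total $L^2$ norm at most $p^{C_1}(3(B+s)/q)^{s/2}$. For a large constant $s$, this is below any prescribed power of $p$. Chebyshev's inequality handles these terms.

Boundedly many terms remain, each with $\alpha_\pi\le C(B/p)^{j+1}$. Fix the orbits and put $\psi=(\mathcal K\Psi)_\pi$. If $g_*$ is a base point and $H$ is uniform on its stabilizer, then
$$\mathcal K^*\psi(Vg_*,V'g_*)=\mathbb E\,\psi(V'HV^{-1}).$$
As a function of $(V',V)$, this is a sum of matrix coefficients of $\pi\otimes\pi^*$, so (11) applies to it. With $r'=r/(r-1)$, Hölder's inequality and Lemma S1 give
$$\|\psi\|_2^2=\langle\Psi,\mathcal K^*\psi\rangle\le C_r\|\Psi\|_{r'}\|\mathcal K^*\psi\|_2=C_r\|\Psi\|_{r'}\sqrt{\alpha_\pi}\,\|\psi\|_2 .$$
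Apply (11) to $\psi$ and average over the orbits. Since $\|f\|_{r'}\le p^{C_1/r}$,
$$\|F_\pi\|_r\le C_r\,p^{C_1/r}(B/p)^{(j+1)/2}.$$
Markov's inequality with $\gamma r>C_1+4$ completes the proof. ∎

### S.4 Messages That Depend on Few Links

Let $O_1,\dots,O_h$ be independent and uniform on $\Gamma$, and put $v=O_h\cdots O_1e_1$. Let $A$ be an independent random $q\times q$ matrix, and fix $j<h$. For each $W\subseteq\{1,\dots,h\}$ with $|W|\le j$, let $M_W$ be a function of $A$ and the links in $W$ that takes at most $e^\Lambda$ values. Write $M$ for the list of these messages and $\mathcal G=\sigma(O_1,\dots,O_h,M)$.

**Lemma S4.** *a) If $\Gamma=SO(q)$ and $A$ is uniform on $SO(q)$, then*
$$\mathbb E\big\|\mathbb E[Av\mid\mathcal G]\big\|^2\le C\Lambda q^{j/h-2}.$$

*b) If $\Gamma$ is the permutation group and the columns of $A$ are independent, then the conditional mutual information satisfies*
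$$I(Av;M\mid O_1,\dots,O_h)\le C\Lambda q^{j/h-1}.$$

*Proof.* Let $r$ be the largest odd integer with $r^h\le q$. Label the first $r^h$ coordinates by $\mathbb Z_r^h$, giving the first coordinate the label $0$. Let $\Pi_i$ add one to the $i$th digit of the label and fix all unlabeled coordinates. Since $r$ is odd, $\Pi_i$ belongs to both groups.

Take independent uniform $U_1,\dots,U_h\in\Gamma$, independent of $A$, and set $U_0=I$. For $t\in\mathbb Z_r^h$, define
$$O_i(t)=U_i\Pi_i^{t_i}U_{i-1}^T .$$
For each $t$, these links and $A$ have the original joint law. The corresponding vectors $v(t)=U_he_t$ are orthonormal.

The message $M_W$ in instance $t$ depends on $t$ only through its digits in $W$. Thus the list $\mathcal M$ of the messages of all $r^h$ instances has at most $2^hr^j$ distinct entries, and its entropy satisfies
$$H(\mathcal M\mid U)\le2^hr^j\Lambda .$$

a) For an event $E$ determined by $A$, put $Y=\mathbb E[A\mid E]$. Jensen's inequality and (10) give $\mathbb P(E)e^{s\|Y\|_F^2}\le e^{Cs^2\|Y\|_F^2/q}$ for all $s>0$. Optimizing over $s$ yields $\|Y\|_F^2\le(C/q)\log(1/\mathbb P(E))$.

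Apply this to the values of $\mathcal M$, conditionally on $U$, and put $\bar A=\mathbb E[A\mid U,\mathcal M]$. The pair $(U,\mathcal M)$ determines the links and messages of every instance. Therefore
$$\mathbb E\big\|\mathbb E[Av\mid\mathcal G]\big\|^2\le r^{-h}\sum_t\mathbb E\|\bar Av(t)\|^2\le r^{-h}\,\mathbb E\|\bar A\|_F^2\le\frac{C\,H(\mathcal M\mid U)}{q\,r^h}.$$

b) Given $U$, the vectors $Av(t)$ are distinct columns of $A$, so they are independent. Therefore
$$I(Av;M\mid O_1,\dots,O_h)\le r^{-h}\sum_tI(Av(t);\mathcal M\mid U)\le r^{-h}H(\mathcal M\mid U).$$
Both claims follow from $r\ge cq^{1/h}$. ∎

### S.5 Proof of Theorem 4.2

The prior below does not depend on the method, so the shared randomness may be fixed. One may also assume $\|D(u)\|\le2$. Indeed, a longer output has loss at least $1$ and can be replaced by $0$.

**Step 1: the prior.** Let $\lambda_0<\dots<\lambda_h$ be the points of $[1,\kappa]$ where $P_h(\lambda_i)=(-1)^i\sqrt{\varepsilon_h}$. Let $L_i$ be their Lagrange polynomials, and put $\varpi_i=\sqrt{\varepsilon_h}\,|L_i(0)|$. The sign of $L_i(0)$ is $(-1)^i$, so interpolating $P_h$ at $0$ gives $\sum_i\varpi_i=1$.

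For any polynomial $P$ of degree at most $h$ with $P(0)=1$, interpolation gives $\sqrt{\varepsilon_h}\le\sum_i\varpi_i|P(\lambda_i)|$. By the Cauchy–Schwarz inequality,
$$\sum_i\varpi_iP(\lambda_i)^2\ge\varepsilon_h.\tag{12}$$

Put $d=h+1$, $\Delta=\operatorname{diag}(\lambda_i)$ and $\chi=(\sqrt{\varpi_i\lambda_i})_i$. Orthonormalize $\chi,\Delta\chi,\dots,\Delta^h\chi$. In the resulting basis, $\Delta$ is a tridiagonal matrix $J$ and $\chi=\tau e_1$. The vector $\theta=\tau J^{-1}e_1$ satisfies $\theta^TJ\theta=1$.

Let $\theta'$ minimize $\|\theta'-\theta\|_J$ subject to $\theta'_d=0$. The vectors obeying this constraint represent $Q(\Delta)\chi$ with $\deg Q<h$. By (12) and the normal equations,
$$\|\theta'-\theta\|_J^2\ge\varepsilon_h,\qquad\big(J(\theta'-\theta)\big)_i=0\quad\text{for }i<d.\tag{13}$$

Use the chain (7) with $\sigma=0$, $q=\lfloor p/d\rfloor$ and $\Gamma=SO(q)$. Let $x=(z_1,\dots,z_d)$, padded to length $p$ by independent standard normal variables. By (8), this model belongs to $\Theta$, and $\beta$ has blocks $\theta_iv_i$.

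**Step 2: the reading.** Consider a coordinate $\phi_i$. Let $\mu_i$ and $\varsigma_i$ be its mean and standard deviation over both the links and the data.

If $\varsigma_i\le p^{-w-2}$, set $u_i=\mu_i$. By Chebyshev's inequality, (2) fails for this coordinate with probability at most $p^{-4}$.

Otherwise put $f=(\phi_i-\mu_i)/\varsigma_i$. Both $f$ and $f^2$ satisfy the assumptions of Lemma S3. Take $\gamma$ small. With probability at least $1-3p^{-3}$, the following statements hold together:

- The lemma with $j=0$ gives $\mathbb E[f\mid O]=o(1)$ and $\mathbb E[f^2\mid O]=1+o(1)$. So the standard deviation of $\phi_i$ in the true model is at least $\varsigma_i/2$.
- The lemma with $j=\ell$ gives $|F-\sum_{|W|\le\ell}F_W|\le N^{-1/2}/4$, because $a<(\ell+1)(1-b)$.

Let $[\cdot]$ denote rounding to a multiple of $2^{-d-2}N^{-1/2}$, and set
$$u_i=\mu_i+\varsigma_i\sum_{|W|\le\ell}[F_W].$$
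On the event above, the error of $u_i$ is at most $\varsigma_iN^{-1/2}/2$, so (2) holds. Since $m\le p^2$, the whole vector $u$ is a reading with probability $1-o(1)$. The loss is bounded, so it suffices to bound the expected loss of $\hat\beta=D(u)$ from below.

**Step 3: the last block is not learned.** Put $A=O_d$. A term $[F_W]$ with $d\notin W$ is determined by $O_1,\dots,O_h$. A term with $d\in W$ depends on $A$ and at most $\ell-1$ other links, and it takes polynomially many values.

Collecting the $m$ coordinates for each such $W$ gives messages as in Lemma S4, with $j=\ell-1$ and $\Lambda=Cm\log p$. The estimate $\hat\beta$ is $\mathcal G$-measurable. Since $(\ell-1)/h<\delta$,
$$\mathbb E\big\|\mathbb E[v_d\mid\mathcal G]\big\|^2\le Cp^{(\ell-1)/h-\delta}\log p\to0 .$$

Let $\beta'$ have blocks $\theta_i'v_i$. It is $\mathcal G$-measurable because $\theta'_d=0$. By (13), $\|\beta'-\beta\|_\Sigma^2\ge\varepsilon_h$, and the only nonzero block of $\Sigma(\beta'-\beta)$ is a fixed multiple of $v_d$. Convexity now gives
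$$\mathbb E\|\hat\beta-\beta\|_\Sigma^2\ge\varepsilon_h+2\,\mathbb E\big\langle\hat\beta-\beta',\Sigma(\beta'-\beta)\big\rangle\ge\varepsilon_h-C\,\mathbb E\big\|\mathbb E[v_d\mid\mathcal G]\big\|=\varepsilon_h-o(1).\qquad∎$$

### S.6 Proofs of Theorem 4.1 a) and Remark 4.2

Again the shared randomness may be fixed. Put $j=\lceil4w\rceil+4$, and choose an integer $h>j$ with $j/h\le\delta/2$.

**Step 1: the prior.** Let $J$ be the $h\times h$ tridiagonal matrix with diagonal entries $\bar\kappa=(1+\kappa)/2$ and off-diagonal entries $\rho$. Take $\tau=\rho$, where $0<\rho\le1/8$ is a small constant. All entries of $\theta$ are nonzero, since Cramer's rule gives
$$|\theta_i|=\rho^i\det(J_{>i})/\det J ,$$
where $J_{>i}$ is the principal submatrix on the indices above $i$. Define
$$c_1=\min\Big\{\rho^2\theta_h^2,\frac1{2(h+1)}\Big\},\qquad s=\lfloor c_1k\rfloor,\qquad q=s\Big\lfloor\frac p{(h+1)s}\Big\rfloor .$$

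Let $Z$ be a $q\times q$ block diagonal matrix whose $s\times s$ blocks have independent uniform entries in $\{0,1\}$. Every such block admits a choice of signs with operator norm at most $C_0\sqrt s$, for an absolute constant $C_0$. Indeed, random signs achieve this with positive probability (Vershynin, 2018, Theorem 4.4.5). Fix one such choice for each block pattern, and let $\tilde Z$ be the signed matrix divided by $\sqrt s$.

Use the chain (7) with $d=h$, $\sigma^2=1/2$ and permutation links. This is possible because $\tilde J\succeq\frac34I$. With an independent $\zeta\sim N(0,\bar\kappa I_q)$, set
$$x=(z_1,\dots,z_{h-1},\ z_h+\rho\tilde Z^T\zeta,\ \zeta),$$
padded by independent $N(0,\bar\kappa)$ variables. Then $\|\Sigma-\bar\kappa I\|_{\rm op}=O(\rho)$, so $I\preceq\Sigma\preceq\kappa I$ for small $\rho$. By (8),
$$\beta=(\theta_1v_1,\dots,\theta_hv_h,\ -\rho\theta_h\tilde Zv_h),\qquad\|\beta\|_\Sigma^2=\theta^TJ\theta\le1 .$$

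Each $v_i$ is a coordinate vector. For large $k$, the vector $\beta$ thus has at most $h+s\le k$ nonzero entries, each of magnitude at least $k^{-1/2}$. So the model belongs to $\Theta_k$. Its support in the last group is given by the column $Zv_h$, which contains $s$ uniform bits.

**Step 2: discretizing the latent variables.** This step uses lattice smoothing, as in Micciancio and Regev (2007). Replace the entries of the $g_i$ by independent variables on $(\log p)^{-1}\mathbb Z$ with probabilities proportional to $e^{-t^2/2}$.

Write (7) as $z=\mathbf Lg+\xi/\sqrt2$, where $\|\mathbf L\|_{\rm op}\le C$. For fixed $z$, the original joint density is a Gaussian function of $g$ with covariance $(I+2\mathbf L^T\mathbf L)^{-1}\succeq cI$. By Poisson summation, its Riemann sum on the lattice differs from its integral by a relative error of at most
$$\sum_{\omega\in\mathbb Z^{(h+1)q}\setminus\{0\}}e^{-c\|\omega\|^2\log^2p}\le Cp\,e^{-c\log^2p}.$$
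The same estimate holds for the normalizing constant. Conditioning all entries to lie in $[-\log p,\log p]$ has a cost of the same order in total variation.

The law of an observation therefore changes by less than any power of $p$, uniformly in $O$ and $Z$. The new $g_i$ are independent and permutation invariant, and their entries take at most $3\log^2p$ values.

**Step 3: the reading.** Fix $Z$ and a coordinate $\phi_i$. Let $F(O)$ be its mean under the discretized law. Lemma S1 and Lemma S2 b) give
$$\Big\|F-\sum_{|W|\le j}F_W\Big\|_2^2\le q^{-(j+1)/2}\le Cp^{-2w-5/2}.$$
Round each $F_W$ to a multiple of $2^{-h-2}p^{-w}$, and let $u_i$ be the sum of the rounded terms with $|W|\le j$. By Chebyshev's inequality and a union bound over $m\le p^2$ coordinates, with probability $1-o(1)$ every $u_i$ is within $p^{-w}$ of its mean in the Gaussian model. On this event, $u$ is a reading for every $N$. On the complement, use the true means as the reading.

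**Step 4: the support is not learned.** The rounded terms form messages as in Lemma S4 b), with $A=Z$ and $\Lambda=Cm\log p$. Hence
$$I_*:=I(Zv_h;M\mid O)\le Ckp^{-\delta/2}\log p=o(s).$$
Given $O$, the set $D(u)$ provides a guess, based on $M$, for each of the $s$ independent bits in $Zv_h$. By Fano's inequality, all guesses are correct with probability at most
$$\frac{I_*+\log2}{s\log2}\to0 .$$
The mutual informations of the individual bits sum to at most $I_*$. By Pinsker's inequality, the expected number of wrong guesses is at least $s/2-\sqrt{sI_*/2}$. The exceptional event of Step 3 changes these two bounds by $o(1)$ and $o(s)$, respectively. This proves Theorem 4.1 a).

For Remark 4.2, carry out the construction with $w+2$ in place of $w$. Then $\|u-\mathbb E\phi\|\le p^{-w-1}$ with probability $1-o(1)$, while $\mathbb E\|\bar\phi-\mathbb E\phi\|^2\le m/N\le p^{-2w-1}$. Thus $\|u-\bar\phi\|=o(p^{-w})$ in probability. After the Gaussian errors are added, the two vectors have joint laws with $(O,Z)$ at total variation distance $o(1)$. The bounds of Step 4 therefore carry over. ∎
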